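\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\td}{\tilde{d}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}

\begin{document}

\title[When the MDS operator commutes with the Laplacian]{On closed manifolds whose multidimensional scaling operator commutes with the Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The operator defining multidimensional scaling (MDS) on a closed connected Riemannian manifold with its volume measure is known to commute with the Laplace--Beltrami operator if the manifold is a symmetric space. We show that the two operators commute if and only if the local geodesic symmetries preserve volume and any two minimizing geodesics with common endpoints meet at the same angle at both ends. All closed geodesic orbit spaces have this property. It forces the fundamental group to be generated by Clifford--Wolf translations, and hence to have a center of finite index. A closed locally symmetric space has the property exactly when it is homogeneous. A closed manifold of dimension two or three has it exactly when it is a geodesic orbit space, and we list these manifolds.
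\end{abstract}

\maketitle

\section{Introduction}

Spectral methods of manifold learning assign coordinates to the points of a data set by diagonalizing a matrix built from their mutual distances. Two choices of the matrix are in common use. \textit{Multidimensional scaling} (MDS), which underlies Isomap~\cite{TSL}, takes the centered matrix of all squared distances, so that remote points enter with the largest weight. \textit{Laplacian eigenmaps}~\cite{BN} use only pairs of nearby points. When the data fill a closed Riemannian manifold uniformly, the first matrix approximates an integral operator and the second the Laplace--Beltrami operator.

There is no evident reason for these operators to have the same eigenfunctions. Nevertheless, both are diagonalized by trigonometric functions on the circle~\cite{ABK} and on products of circles, and by spherical harmonics on spheres~\cite{KST,LM}. The purpose of this paper is to find out when such a coincidence occurs.

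\subsection{The MDS operator and the Laplacian}
Let $M$ be a closed connected smooth Riemannian manifold of dimension $n\geq 2$, with geodesic distance $d$, normalized volume measure $\mu$ and Laplace--Beltrami operator $\Delta$. The operator $T$ defining MDS is given on $L^2(M,\mu)$ by
\[
K(x,y):=-\frac12 d^2(x,y),\qquad (\mathcal{K}f)(x):=\int_M K(x,y)f(y)\,d\mu(y),\qquad T:=P\mathcal{K}P,
\]
where $P$ subtracts from a function its mean value. Its relation to MDS of finite samples is established in~\cite{KST,LM}. We say that $T$ \textit{commutes with} $\Delta$ if
\[
\langle Tf,\Delta h\rangle=\langle T\Delta f,h\rangle\quad\text{for all } f,h\in C^\infty(M).
\]
Equivalently, $L^2(M,\mu)$ has an orthonormal basis of common eigenfunctions of $T$ and $\Delta$. In that case all coordinates produced by MDS can be chosen among the Laplacian eigenfunctions.

Ma and Stepanov~\cite[Section~3]{MS} proved that $T$ commutes with $\Delta$ on every closed connected symmetric space. Their proof has two parts. Away from the cut locus, a geodesic symmetry gives $\Delta_xK=\Delta_yK$. On the cut locus, they use its stratification and global isometries to match two boundary terms. The first part works on any locally symmetric space, while the second needs global symmetry.

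\subsection{Questions and results}
This suggests the following questions, which to our knowledge have not been considered.
\begin{itemize}
\item[(Q1)] On which closed manifolds does $T$ commute with $\Delta$?
\item[(Q2)] Does commutation restrict the topology, and does it force the manifold to have global symmetries?
\end{itemize}

We answer (Q1) in Theorem~\ref{thm:criterion}. The operators commute if and only if $M$ is a D'Atri space, i.e.\ its local geodesic symmetries preserve volume, and any two minimizing geodesics with common endpoints make the same angle at both ends. Equivalently, $M$ is a D'Atri space whose cut time is constant along each geodesic. When this holds, every bounded kernel depending only on the distance commutes with $\Delta$. The theorem of~\cite{MS} then extends at once to all closed geodesic orbit spaces, in particular to all compact normal homogeneous spaces (Corollary~\ref{cor:go}).

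As for (Q2), the condition on angles alone implies that $\pi_1(M)$ is generated by isometries of constant displacement of the universal cover, and so has a center of finite index (Theorem~\ref{thm:pi1}). Thus the operators commute for no metric at all on the Klein bottle, or on a closed manifold admitting a metric of negative curvature. In two classes of spaces, commutation forces a transitive isometry group. A closed locally symmetric space has commuting operators if and only if it is homogeneous (Theorem~\ref{thm:locsym}). For instance, they commute on the round lens space $L(5,1)$ but not on $L(5,2)$. In dimensions two and three they commute exactly on the geodesic orbit spaces, which we list in Theorem~\ref{thm:low}. We do not prove that commutation implies homogeneity, or the geodesic orbit property, for arbitrary manifolds of dimension at least four.

Local descriptions of D'Atri spaces through two-point functions and mean value operators are classical, see the survey~\cite{KPV}, and we claim no novelty for the part of the criterion concerning points off the cut locus. The new part is the necessary and sufficient condition on the cut locus and its consequences. Its prototype is the identity between boundary terms verified for symmetric spaces in~\cite{MS}. That a locally symmetric space is homogeneous if all deck transformations have constant displacement is a theorem of Wolf~\cite{Wolf62}. Ozols~\cite{Ozols} gave a proof free of classification for cyclic groups, and our argument yields one for all closed quotients. Beyond symmetric spaces this implication can fail~\cite{YZ}. The induction in the proof of Theorem~\ref{thm:locsym} is modeled on an argument of Dolbilin and Magazinov for locally antipodal sets in Euclidean space~\cite{DM}. An analogous commutation problem for the Dirichlet-to-Neumann operator is studied in~\cite{Speciel}.

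\section{Notation and preliminaries}

We write $\gamma_v$ for the geodesic with initial velocity $v\in TM$, $\varphi_t(v):=\dot\gamma_v(t)$ for the geodesic flow, and $X$ for its generator. The flow preserves the Liouville measure $L$ on $TM$, as well as the one on the unit tangent bundle $UM$. The universal cover of $M$ is denoted by $\tM$, its distance by $\td$, and the group of deck transformations by $\Gamma$.

On $M\times M$ we put $\square:=\Delta_x-\Delta_y$. The products $h(x)f(y)$ span a dense subspace of $C^\infty(M\times M)$. Hence the operator with a bounded kernel $k$ commutes with $\Delta$ if and only if $\square k=0$ in the sense of distributions.

\subsection{Review on cut loci and D'Atri spaces}
Let $\theta(v)$ be the Jacobian determinant of $\exp_x$ at $v\in T_xM$, computed in a parallel orthonormal frame along $\gamma_v$. This function is smooth on $TM$ and satisfies (see~\cite[Chapter~6]{Besse})
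\begin{equation}\label{eq:theta}
\theta(v)=1+O(|v|^2),\qquad \theta(-\varphi_1v)=\theta(v).
\end{equation}
The \textit{cut time} $c(u)$ of $u\in UM$ is the largest $r$ such that $\gamma_u|_{[0,r]}$ is minimizing. It is continuous, and does not exceed the first conjugate time $c^*(u)\in(0,+\infty]$, which is the first positive zero of $r\mapsto\theta(ru)$. Put
\[
I:=\{ru: u\in UM,\ 0\leq r<c(u)\},\qquad E(v):=(\gamma_v(0),\gamma_v(1)).
\]
The map $E$ restricts to a diffeomorphism of $I$ onto the complement of a closed null set $\mathcal{C}\subset M\times M$, the set of cut pairs. It pulls the Riemannian volume $dx\,dy$ back to $\theta\,dL$.

Given two minimizing unit speed geodesics from $x$ to $y\ne x$, we always denote by $u_1,u_2$ their velocities at $x$, and by $w_1,w_2$ their velocities at $y$.

\begin{definition}
The manifold $M$ has the equal angle property if
\begin{equation}\label{eq:angle}
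\langle u_1,u_2\rangle=\langle w_1,w_2\rangle
\end{equation}
for any two minimizing geodesics with the same endpoints.
\end{definition}

We call $(x,y)$ a \textit{cleave pair} if exactly two minimizing geodesics join $x$ to $y$, and the points are conjugate along neither. By the inverse function theorem, near such a pair one has $d=\min(d_1,d_2)$, where the functions $d_i$ are smooth and
\[
\nabla_xd_i=-u_i,\qquad \nabla_yd_i=w_i.
\]
There $\mathcal{C}$ coincides with the hypersurface $\{d_1=d_2\}$ and consists of cleave pairs. We need the following structure theorem, see~\cite{Hebda} and~\cite[Theorem~2.2]{AG}: \textit{for each $x$, the cut points $y$ of $x$ for which $(x,y)$ is not a cleave pair form a set of zero $(n-1)$-dimensional Hausdorff measure.}

The manifold $M$ is a \textit{D'Atri space} if $\theta(-v)=\theta(v)$ for all small $v$. Locally symmetric spaces clearly are D'Atri spaces. Every D'Atri space is real analytic in normal coordinates~\cite{Szabo}, see also~\cite{KPV}. The next statement is known, and we include its short proof.

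\begin{lemma}\label{lem:datri}
If $X\theta=0$ near the zero section, then $M$ is a D'Atri space. On a D'Atri space, $\theta$ and $c^*$ are invariant under the geodesic flow.
\end{lemma}

\begin{proof}
In the first case \eqref{eq:theta} gives $\theta(-v)=\theta(\varphi_{-1}v)=\theta(v)$ for small $v$.

On a D'Atri space $\theta$ is analytic, hence even on all of $TM$, and \eqref{eq:theta} gives $\theta\circ\varphi_1=\theta$. For a unit speed geodesic $\gamma$, the function $f(s,r):=\theta(r\dot\gamma(s))$ therefore satisfies $f(s+r,r)=f(s,r)$. Expand $f=\sum_k a_k(s)r^k$ at $r=0$. If $a_0,\dots,a_{k-1}$ are constant, then the coefficient of $r^{k+1}$ in $f(s+r,r)-f(s,r)$ is $a_k'(s)$. By induction all $a_k$ are constant, and by analyticity $f$ is independent of $s$.
\end{proof}

A Riemannian manifold is a \textit{geodesic orbit space} if each geodesic is an orbit of a one-parameter group of isometries~\cite{KV}. Such spaces are homogeneous. They include the symmetric and the normal homogeneous spaces.

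\subsection{Review on Clifford--Wolf translations}
An isometry $g$ of $\tM$ is a \textit{Clifford--Wolf translation}, or CW translation, if its displacement $\td(x,gx)$ is independent of $x$. Given a geodesic $\gamma$ with $\gamma(0)=x$ and $\gamma(1)=gx$, we say that $g$ \textit{translates} $\gamma$ if $dg\,\dot\gamma(0)=\dot\gamma(1)$, that is, $g\gamma(t)=\gamma(t+1)$ for all $t$. By the first variation formula, $g$ is a CW translation if and only if it translates every minimizing geodesic from $x$ to $gx$, for every $x$ (see~\cite{Ozols}).

We also use two results of Wolf. If $M$ is homogeneous, then $\Gamma$ consists of CW translations~\cite[Proposition~1.3]{WolfSurvey}. On a complete simply connected manifold of nonpositive curvature, the isometries of bounded displacement are the translations of the Euclidean de Rham factor~\cite{Wolf64}.

\section{Commutation on general closed manifolds}

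\subsection{A geometric criterion}
At a point $(x,y)=E(v)$ with $v\in I$ we have $\nabla_xK=\dot\gamma_v(0)$ and $\nabla_yK=-\dot\gamma_v(1)$. So the vector field $(\nabla_xK,-\nabla_yK)$, whose divergence is $\square K$, is the image under $E$ of the generator of the geodesic flow. Since $K$ is Lipschitz, one integration by parts gives
\begin{equation}\label{eq:main}
\iint F(K)\,\square\Psi\,dx\,dy=-\int_I F'(-|v|^2/2)\,X(\Psi\circ E)\,\theta\,dL
\end{equation}
for all $F\in C^1(\R)$ and $\Psi\in C^\infty(M\times M)$. Taking $F(t)=t$ and $\Psi$ supported outside $\mathcal{C}$, we get
\begin{equation}\label{eq:interior}
(\square K)\circ E=\frac{X\theta}{\theta}\quad\text{on } I.
\end{equation}
We first check that the centering $P$ plays no role, although the function $\mathcal{K}1$ is not assumed to be constant.

\begin{lemma}\label{lem:center}
The operator $T$ commutes with $\Delta$ if and only if $\square K=0$ on $M\times M$ in the sense of distributions.
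\end{lemma}

\begin{proof}
Put $a:=\mathcal{K}1$. The kernel of $T$ is $K(x,y)-a(x)-a(y)+\int a\,d\mu$. Thus $T$ commutes with $\Delta$ if and only if
\begin{equation}\label{eq:center}
\square K=b(x)-b(y),\qquad b:=\Delta a .
\end{equation}
If $\square K=0$, testing against functions of $x$ alone gives $b=0$, so \eqref{eq:center} holds.

Conversely, assume \eqref{eq:center}. Its left-hand side is smooth near the diagonal, and integration against a bump function of $y$ shows that $b$ is smooth. Since $X\theta(r\dot\gamma(s))=r\,\partial_s\theta(r\dot\gamma(s))$ for unit speed geodesics, \eqref{eq:theta} gives $X\theta=O(|v|^3)$. By \eqref{eq:interior} we get $b(x)-b(y)=O(d^3(x,y))$. Hence $b$ is constant and $\square K=0$.
\end{proof}

\begin{lemma}\label{lem:necessary}
If $\square K=0$, then $M$ is a D'Atri space and \eqref{eq:angle} holds at every cleave pair.
\end{lemma}

\begin{proof}
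The first claim follows from \eqref{eq:interior} and Lemma~\ref{lem:datri}. Near a cleave pair,
\[
K=-\tfrac12d_2^2+\max(\Phi,0),\qquad \Phi:=\tfrac12(d_2^2-d_1^2).
\]
On $\{\Phi=0\}$ we have $\nabla_x\Phi=d\,(u_1-u_2)\neq0$ and $\nabla_y\Phi=d\,(w_2-w_1)$. Therefore $\square K$ is locally the sum of a bounded function and the singular measure
\[
d^2\left(|u_1-u_2|^2-|w_1-w_2|^2\right)\delta_0(\Phi),
\]
where $\delta_0$ is the Dirac mass. This measure must vanish, which is \eqref{eq:angle}.
\end{proof}

The next lemma passes from cleave pairs to the whole cut locus.

\begin{lemma}\label{lem:cuttime}
Let $M$ be a D'Atri space such that \eqref{eq:angle} holds at every cleave pair. Then $c$ is invariant under the geodesic flow.
\end{lemma}

\begin{proof}
Let $N$ be the Borel set of those $u\in UM$ for which $c(u)<c^*(u)$ and $E(c(u)u)$ is not a cleave pair. For $u\in N\cap T_xM$, the map $\exp_x$ is a local diffeomorphism at $c(u)u$. Composing its local inverses with the radial projection, we cover $N\cap T_xM$ by countably many Lipschitz images of sets of zero $(n-1)$-dimensional measure, by the structure theorem. So $N$ is a null set. By Fubini's theorem, almost every $u\in UM$ satisfies $\varphi_su\notin N$ for almost every $s$.

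Fix such a $u$, and put $\gamma:=\gamma_u$ and $\ell(s):=c(\varphi_su)$. The function $s+\ell(s)$ is nondecreasing, because a part of a minimizing segment is minimizing. Hence $\ell$ is differentiable almost everywhere and
\begin{equation}\label{eq:monotone}
\ell(s)-\ell(0)\geq\int_0^s\ell'(t)\,dt\quad\text{for } s\geq0.
\end{equation}
Let $s$ be a point of differentiability with $\varphi_su\notin N$. We claim that $\ell'(s)=0$. By Lemma~\ref{lem:datri} we have $\ell\leq c^*(u)$ everywhere. So if $\ell(s)=c^*(u)$, then $s$ is a maximum point and the claim holds. Otherwise $(\gamma(s),\gamma(s+\ell(s)))$ is a cleave pair. Let $\gamma$ be the first of its two geodesics. As $\ell$ is continuous,
\[
d_2\big(\gamma(t),\gamma(t+\ell(t))\big)=\ell(t)
\]
for $t$ near $s$. Differentiating at $t=s$ gives
\[
\ell'(s)=-\langle u_1,u_2\rangle+(1+\ell'(s))\langle w_1,w_2\rangle .
\]
Since \eqref{eq:angle} holds and $\langle w_1,w_2\rangle<1$, the claim follows.

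By \eqref{eq:monotone}, for each $s\geq 0$ we have $c\circ\varphi_s\geq c$ almost everywhere on $UM$. The two functions are continuous and have the same integral, so they coincide.
\end{proof}

We can now answer (Q1).

\begin{theorem}\label{thm:criterion}
For a closed connected Riemannian manifold $M$ the following are equivalent.
\begin{enumerate}[(i)]
\item The operator $T$ commutes with $\Delta$.
\item For every bounded Borel function $F$, the operator with kernel $F(d(x,y))$ commutes with $\Delta$.
\item $M$ is a D'Atri space with the equal angle property.
\item $M$ is a D'Atri space whose cut time is invariant under the geodesic flow.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:center} gives (ii)$\Rightarrow$(i). Lemmas~\ref{lem:center}--\ref{lem:cuttime} give (i)$\Rightarrow$(iv), and Lemma~\ref{lem:cuttime} gives (iii)$\Rightarrow$(iv).

Assume (iv). Then $I$, $\theta$ and $|v|$ are all invariant under the flow. So is the compactly supported measure $F'(-|v|^2/2)\,\theta\,1_I\,dL$, and the right-hand side of \eqref{eq:main} vanishes. Thus $\square F(K)=0$ for $F\in C^1(\R)$. Any bounded Borel function of $d$ is an $L^1$ limit of such kernels, which proves (ii).

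Finally, still assuming (iv), let $\gamma_1,\gamma_2$ be minimizing unit speed geodesics of length $\ell$ with the same endpoints. Then $d(\gamma_1(s),\gamma_1(s+\ell))=\ell$ for all $s$. Move both endpoints of $\gamma_2$ along $\gamma_1$. The first variation formula gives
\[
\ell\leq\ell+s\big(\langle w_1,w_2\rangle-\langle u_1,u_2\rangle\big)+o(|s|)
\]
for $s$ of either sign. This proves (iii).
\end{proof}

On a geodesic orbit space, $\varphi_tv$ is the image of $v$ under an isometry. Since isometries preserve $\theta$ and $c$, condition (iv) holds, and we obtain the following.

\begin{corollary}\label{cor:go}
The operator $T$ commutes with $\Delta$ on every closed connected geodesic orbit space.
\end{corollary}

\subsection{The fundamental group}
The equal angle property allows one to move a shortest closed geodesic in any direction without making it longer. This is the content of part (a) of the next lemma. Part (b) will be used in dimension three. We regard the cut time $c$ of $M$ also as a function on $U\tM$.

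\begin{lemma}\label{lem:shortest}
Let $M$ have the equal angle property, and let $B\neq\Gamma$ be a normal subgroup of $\Gamma$. Then
\[
\ell:=\min\{\td(x,hx): x\in\tM,\ h\in\Gamma\setminus B\}
\]
is attained. If $g\in\Gamma\setminus B$ has displacement $\ell$ at some point, then
\begin{enumerate}[(a)]
\item $g$ is a CW translation;
\item in a neighborhood of $N_g:=\{u\in U\tM:\gamma_u(\ell)=g\gamma_u(0)\}$ one has $c\geq\ell/2$, with equality exactly on $N_g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $B$ is normal, the minimum over $h$ is a continuous positive $\Gamma$-invariant function of $x$. So $\ell$ is attained and positive.

Let $\td(x_0,gx_0)=\ell$, and let $y_0$ be the midpoint of a minimizing geodesic from $x_0$ to $gx_0$. We claim that $\td(hx_0,y_0)\leq\ell/2$ only for $h=1$ and $h=g$. Indeed, one of $h$ and $g^{-1}h$ is not in $B$. If $h\notin B$, then $\td(x_0,hx_0)\geq\ell$. The broken geodesic from $x_0$ through $y_0$ to $hx_0$ is then minimizing, so it has length $\ell$ and no corner, and $h=g$. If $g^{-1}h\notin B$, the same argument starting from $gx_0$ gives $h=1$.

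As $y_0$ is an interior point of a minimizing segment, $(x_0,y_0)$ projects to a cleave pair of $M$, with
\[
d_1(x,y)=\td(x,y),\qquad d_2(x,y)=\td(gx,y).
\]
In a neighborhood of $(x_0,y_0)$ put $u_i:=-\nabla_xd_i$, $w_i:=\nabla_yd_i$, and
\[
u_\pm:=u_1\pm u_2,\qquad w_\pm:=w_1\pm w_2.
\]
Then $u_+\perp u_-$ and $w_+\perp w_-$. On $\{d_1=d_2\}$ the equal angle property gives $|u_\pm|=|w_\pm|$. Choose $\rho>0$ so that all this holds, and $w_-\neq0$, on the product of the balls of radius $2\rho$ about $x_0$ and $y_0$.

Let $x(t)$, $0\leq t\leq\rho$, be a unit speed geodesic issuing from $x_0$. For $\varepsilon>0$ solve
\[
\dot y=\frac{\langle\dot x,u_-\rangle}{|w_-|^2}\,w_-+\frac{\langle\dot x,u_+\rangle}{|w_+|^2+\varepsilon^2}\,w_+,\qquad y(0)=y_0.
\]
Along the solution, $\frac{d}{dt}(d_1-d_2)=-\langle\dot x,u_-\rangle+\langle\dot y,w_-\rangle=0$, so $d_1=d_2$. Hence $|u_\pm|=|w_\pm|$, and Bessel's inequality gives $|\dot y|\leq1$. The solution therefore exists on all of $[0,\rho]$. Moreover,
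\[
\frac{d}{dt}(d_1+d_2)=-\langle\dot x,u_+\rangle\frac{\varepsilon^2}{|w_+|^2+\varepsilon^2}\leq\frac{|w_+|\,\varepsilon^2}{|w_+|^2+\varepsilon^2}\leq\frac\varepsilon2 .
\]
Thus $\td(x(t),gx(t))\leq d_1+d_2\leq\ell+\varepsilon\rho/2$. Letting $\varepsilon\to0$, we see that the displacement of $g$ equals $\ell$ on the ball of radius $\rho$ about $x_0$. The set where it equals $\ell$ is thus open and closed, which proves (a).

Now let $u_0\in N_g$, and take $x_0=\gamma_{u_0}(0)$ and $y_0=\gamma_{u_0}(\ell/2)$ above. Then $c(u_0)=\ell/2$. For $u$ near $u_0$, the pair $(x,y)=E(c(u)u)$ is near $(x_0,y_0)$ and projects to a cut pair of $M$. Hence $d_1=d_2=c(u)$ at this pair, and
\[
2c(u)=d_1+d_2\geq\td(x,gx)=\ell.
\]
In the case of equality, the broken geodesic from $x$ through $y$ to $gx$ has no corner, so $u\in N_g$. This proves (b).
\end{proof}

\begin{theorem}\label{thm:pi1}
Let a closed connected Riemannian manifold $M$ have the equal angle property, which is the case if $T$ commutes with $\Delta$. Then $\Gamma\cong\pi_1(M)$ is generated by CW translations of $\tM$, and its center has finite index.
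\end{theorem}

\begin{proof}
The subgroup $B$ generated by the CW translations in $\Gamma$ is normal, so $B=\Gamma$ by Lemma~\ref{lem:shortest}(a). Since $\Gamma$ is finitely generated, finitely many CW translations generate it. All conjugates of a CW translation move a given point by the same distance, so there are finitely many of them. The centralizer of each generator thus has finite index, and the center is the intersection of these centralizers.
\end{proof}

\begin{corollary}\label{cor:aspherical}
Suppose that $T$ commutes with $\Delta$. If $M$ is aspherical, then $\pi_1(M)\cong\mathbb{Z}^n$. If $M$ has nonpositive sectional curvature, then it is a flat torus.
\end{corollary}

\begin{proof}
By Schur's theorem, a group whose center has finite index has a finite commutator subgroup. For aspherical $M$ the group $\Gamma$ is torsion-free, hence free abelian, and homology with coefficients mod $2$ shows that its rank is $n$.

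All elements of $\Gamma$ have bounded displacement. In nonpositive curvature they are therefore translations of the Euclidean factor of $\tM$. As $M$ is compact, there is no other factor.
\end{proof}

\section{Commutation on locally symmetric and low-dimensional spaces}

\subsection{Locally symmetric spaces}
In this subsection $\tM$ is a symmetric space, and $r_x$ is its geodesic symmetry at $x$. We denote by $\mathfrak{p}_x$ the space of infinitesimal transvections at $x$. For $Y\in\mathfrak{p}_x$, the curve $e^{tY}x$ is a geodesic and
\begin{equation}\label{eq:transv}
r_{e^{tY}x}=e^{2tY}r_x=r_xe^{-2tY}.
\end{equation}
We refer to~\cite{Helgason} for these and other standard facts used below.

\subsubsection{Clifford--Wolf translations of symmetric spaces}
We begin by expressing constancy of the displacement through the geodesic symmetries.

\begin{lemma}\label{lem:cw}
An isometry $g$ of $\tM$ is a CW translation if and only if
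\begin{equation}\label{eq:antipodal}
r_x(gx)=g^{-1}x\quad\text{for all } x\in\tM.
\end{equation}
In this case, for all $x$ and all $Y\in\mathfrak{p}_x$,
\begin{equation}\label{eq:derivative}
2Y(gx)=dg\,Y(x)-d(r_xg^{-1})\,Y(x).
\end{equation}
\end{lemma}

\begin{proof}
A CW translation translates a geodesic $\gamma$ with $\gamma(0)=x$ and $\gamma(1)=gx$. Hence $g^{-1}x=\gamma(-1)=r_x(gx)$.

Conversely, apply \eqref{eq:antipodal} at the point $e^{tY}x$. By \eqref{eq:transv} it reads
\[
e^{-2tY}g\,e^{tY}x=r_xg^{-1}e^{tY}x,
\]
and the derivative at $t=0$ is \eqref{eq:derivative}. Now let $\gamma(t)=e^{tY}x$ be any geodesic with $\gamma(1)=gx$. Then \eqref{eq:derivative} expresses $2\dot\gamma(1)$ as a sum of two vectors of length $|\dot\gamma(1)|$, one of which is $dg\,\dot\gamma(0)$. Both must equal $\dot\gamma(1)$. So $g$ translates $\gamma$, and is a CW translation.
\end{proof}

Suppose next that $\tM$ has no factor of noncompact type. Let $\mathfrak{g}$ be the Lie algebra spanned by the translations of the Euclidean factor and the Killing fields of the factor of compact type. Then $\mathfrak{g}=\mathfrak{k}_x\oplus\mathfrak{p}_x$, where $\mathfrak{k}_x$ consists of the fields vanishing at $x$. Taking a suitable multiple of the Killing form on each irreducible factor, we obtain a scalar product on $\mathfrak{g}$ with the following properties. It is invariant under all isometries of $\tM$, the decomposition is orthogonal, and evaluation $\mathfrak{p}_x\to T_x\tM$ is isometric for every $x$.

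In particular $|Y(z)|\leq|Y|$ for all $Y\in\mathfrak{g}$ and $z\in\tM$. By \eqref{eq:transv}, the map $p\mapsto r_pz$ therefore has derivative of norm at most $2$, so that
\begin{equation}\label{eq:lipschitz}
\td(r_pz,r_qz)\leq2\,\td(p,q)\quad\text{for all } p,q,z\in\tM.
\end{equation}
We denote an isometry and its adjoint action on $\mathfrak{g}$ by the same letter. Thus $r_x$ acts as $1$ on $\mathfrak{k}_x$ and as $-1$ on $\mathfrak{p}_x$.

\begin{lemma}\label{lem:orbit}
Let $\tM$ have no factor of noncompact type, and let $g$ be a CW translation. Then
\begin{enumerate}[(a)]
\item $\langle gY,Y\rangle\geq0$ for all $x\in\tM$ and $Y\in\mathfrak{p}_x$;
\item every geodesic of $\tM$ is an orbit of a one-parameter group of isometries commuting with $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau$ be the transvection along a minimizing geodesic from $x$ to $gx$, with $\tau x=gx$, and write $g=\tau k$. Since $g$ translates this geodesic, $k$ fixes it pointwise. So $k$ commutes with $\tau$ and $r_x$, while $r_x\tau r_x=\tau^{-1}$.

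Let $Y\in\mathfrak{p}_x$. The $\mathfrak{p}_x$-component of $2\tau^{-1}Y$ is $(1-r_x)\tau^{-1}Y=(\tau+\tau^{-1})Y$. Also $\tau^{-1}r_xg^{-1}=r_xk^{-1}$. Applying $d\tau^{-1}$ to \eqref{eq:derivative}, we thus get
\begin{equation}\label{eq:tauk}
(\tau+\tau^{-1})Y=(k+k^{-1})Y .
\end{equation}
Since $kY\in\mathfrak{p}_x$, this gives
\[
\langle gY,Y\rangle=\langle kY,\tau^{-1}Y\rangle=\tfrac12\langle kY,(k+k^{-1})Y\rangle=\tfrac12\left(|Y|^2+\langle k^2Y,Y\rangle\right)\geq0,
\]
which is (a). It also gives
\[
(g-1)r_x(g-1)Y=-(\tau k-1)(\tau^{-1}k-1)Y=-k\,(k+k^{-1}-\tau-\tau^{-1})Y=0.
\]
Put $\mathfrak{z}:=\{Z\in\mathfrak{g}: gZ=Z\}$. We have shown that
\begin{equation}\label{eq:centralizer}
r_z(g-1)H\in\mathfrak{z}\quad\text{for all } z\in\tM \text{ and } H\in\mathfrak{p}_z.
\end{equation}

Consider a geodesic $e^{tY}x$ with $Y\in\mathfrak{p}_x$, and a maximal abelian subspace $\mathfrak{a}\subset\mathfrak{p}_x$ containing $Y$. The centralizer of $\mathfrak{a}$ in $\mathfrak{g}$ has the form $\mathfrak{a}\oplus\mathfrak{m}$ with $\mathfrak{m}\subset\mathfrak{k}_x$. Let $\Pi$ be the orthogonal projection onto it. For $H,H'\in\mathfrak{a}$ and $z=e^{H'/2}x$ we have $H\in\mathfrak{p}_z$ and $r_z=e^{H'}r_x$. Average \eqref{eq:centralizer} over the closure of the group of orthogonal maps $e^{\operatorname{ad}H'}$, $H'\in\mathfrak{a}$. This yields
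\[
Z_H:=\Pi\, r_x(g-1)H\in\mathfrak{z}_0:=\mathfrak{z}\cap(\mathfrak{a}\oplus\mathfrak{m}).
\]
Moreover,
\[
\langle Z_H,H\rangle=\langle(1-g)H,H\rangle=\tfrac12|gH-H|^2.
\]
So if $H\in\mathfrak{a}$ is orthogonal to $\mathfrak{z}_0$, then $H\in\mathfrak{z}_0$, and hence $H=0$. In other words, $\mathfrak{z}_0$ projects onto $\mathfrak{a}$. Choose $Y'\in\mathfrak{m}$ with $Y+Y'\in\mathfrak{z}$. The group $e^{t(Y+Y')}$ commutes with $g$, and $e^{t(Y+Y')}x=e^{tY}e^{tY'}x=e^{tY}x$. This proves (b).
\end{proof}

\subsubsection{Commutation and homogeneity}
Theorem~\ref{thm:pi1} gives only generators of $\Gamma$ with constant displacement, and a product of CW translations need not be one. The main step of the next proof is to reach all elements of $\Gamma$.

\begin{theorem}\label{thm:locsym}
For a closed connected locally symmetric space $M$ the following are equivalent.
\begin{enumerate}[(i)]
\item The operator $T$ commutes with $\Delta$.
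\item Every element of $\Gamma$ is a CW translation.
\item $M$ is homogeneous.
\end{enumerate}
\end{theorem}

\begin{proof}
We recalled above that (iii) implies (ii). Under either (i) or (ii), the group $\Gamma$ is generated by CW translations, so its elements have bounded displacement. They act trivially on the factor of noncompact type, which is therefore absent because $M$ is compact. So \eqref{eq:lipschitz} and Lemma~\ref{lem:orbit} apply.

(i)$\Rightarrow$(ii). Suppose that the set $\Gamma'$ of elements of $\Gamma$ which are not CW translations is nonempty. For $g\in\Gamma'$, the set $\{x: r_x(gx)=g^{-1}x\}$ is closed and nowhere dense, by Lemma~\ref{lem:cw} and analyticity. As $\Gamma$ is countable, we can fix a point $x$ such that
\begin{equation}\label{eq:generic}
r_x(gx)\neq g^{-1}x\quad\text{for all } g\in\Gamma'.
\end{equation}
Choose $g\in\Gamma'$ with $\ell:=\td(x,gx)$ as small as possible. Let $\gamma\colon[0,1]\to\tM$ be a minimizing geodesic from $x$ to $gx$, and let $z$ be its midpoint.

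Assume first that $\td(hx,z)\geq\ell/2$ for all $h\in\Gamma$. Then the two halves of $\gamma$ project to minimizing geodesics of $M$ from the image of $x$ to the image of $z$. They make the angle $\pi$ at the image of $z$. By Theorem~\ref{thm:criterion} they make the angle $\pi$ at the other end too, which means that $g$ translates $\gamma$. Hence $r_x(gx)=g^{-1}x$, contrary to \eqref{eq:generic}.

Thus $\td(hx,z)<\ell/2$ for some $h\in\Gamma$. Put $f:=h^{-1}g$. By the triangle inequality $\td(x,hx)<\ell$ and $\td(x,fx)=\td(hx,gx)<\ell$. So $h$ and $f$ are CW translations. By Lemma~\ref{lem:cw},
\[
r_{hx}(gx)=h\,r_x(fx)=hf^{-1}x.
\]
Since $r_z(gx)=x$, inequality \eqref{eq:lipschitz} gives
\[
\td(x,hf^{-1}x)\leq2\,\td(z,hx)<\ell.
\]
So $hf^{-1}$ is a CW translation as well. Now apply $r_x$ to the equality $gx=r_{hx}(hf^{-1}x)$, using $r_x(r_pq)=r_{r_xp}(r_xq)$. Identity \eqref{eq:antipodal} for $h$ and $hf^{-1}$ at $x$, and then for $f$ at $h^{-1}x$, yields
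\[
r_x(gx)=r_{h^{-1}x}(fh^{-1}x)=f^{-1}h^{-1}x=g^{-1}x.
\]
This again contradicts \eqref{eq:generic}.

(ii)$\Rightarrow$(i). Let $\gamma$ be a geodesic of $\tM$. By Lemma~\ref{lem:orbit}(b), for each $g\in\Gamma$ the distance $\td(\gamma(t),g\gamma(t+s))$ is independent of $t$. Taking the minimum over $g$, we see that the same holds for the distance in $M$ between the images of $\gamma(t)$ and $\gamma(t+s)$. Hence the cut time of $M$ is invariant under the geodesic flow. As $M$ is a D'Atri space, Theorem~\ref{thm:criterion} gives (i).

(ii)$\Rightarrow$(iii). This is Wolf's theorem~\cite{Wolf62}, but it also follows quickly from Lemma~\ref{lem:orbit}(a). Let $\overline\Gamma$ be the closure of the image of $\Gamma$ in the orthogonal group of $\mathfrak{g}$. For $0\neq Y\in\mathfrak{p}_x$, the continuous function $g\mapsto\langle gY,Y\rangle$ is nonnegative on $\overline\Gamma$ and positive at the identity. Its Haar average is therefore positive, so $Y$ is not orthogonal to the space of $\Gamma$-invariant elements of $\mathfrak{g}$. Hence the values of the $\Gamma$-invariant Killing fields span $T_x\tM$ at every $x$. These fields descend to $M$, which is thus homogeneous.
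\end{proof}

For example, the map $(z_1,z_2)\mapsto(e^{2\pi i/p}z_1,e^{2\pi iq/p}z_2)$ of $\Sp^3\subset\mathbb{C}^2$ is a CW translation exactly when $q\equiv\pm1\pmod p$, and then so are its powers. This is therefore the condition for $T$ and $\Delta$ to commute on the round lens space $L(p,q)$.

\subsection{Manifolds of dimension two and three}
A D'Atri space satisfies $(\nabla_v\operatorname{Ric})(v,v)=0$, see~\cite{KPV}, so in dimension two it has constant curvature. In dimension three we use Kowalski's classification~\cite{Kowalski}, see also~\cite{KPV}. It implies that a complete simply connected three-dimensional D'Atri space is, up to scaling, a symmetric space, a Berger sphere, or one of the Heisenberg group and $\widetilde{SL}_2(\R)$ with a left-invariant metric. We first treat the Berger spheres.

\subsubsection{Quotients of Berger spheres}
Identify $\Sp^3$ with the unit quaternions, and let $\Sp^1:=\{e^{t\qi}: t\in\R\}$. The Berger sphere $\Sp^3_\varepsilon$, where $0<\varepsilon\neq1$, carries the left-invariant metric for which $\qi/\varepsilon,\qj,\qk$ is an orthonormal basis. Its isometries are the maps
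\[
x\mapsto axb,\qquad a\in\Sp^3,\quad b\in\Sp^1\cup\Sp^1\qj .
\]
Put $\kappa:=\varepsilon^{-2}-1\neq0$. Its geodesics through $x$ are the curves
\begin{equation}\label{eq:berger}
\gamma(t)=e^{tm}\,x\,e^{t\kappa\nu\qi},
\end{equation}
where $m$ is an imaginary quaternion and $\nu$ is the $\qi$-component of $x^{-1}mx$. The squared speed of $\gamma$ is $|m|^2+\kappa\nu^2$, and
\begin{equation}\label{eq:velocity}
\gamma^{-1}\dot\gamma(t)=e^{-t\kappa\nu\qi}(x^{-1}mx)e^{t\kappa\nu\qi}+\kappa\nu\qi .
\end{equation}
The quaternion $m$, which is the conserved momentum, is determined by $\gamma$. Neither $m$ nor $\nu$ changes when the parameter is shifted.

\begin{lemma}\label{lem:berger}
Let $M=\Sp^3_\varepsilon/\Gamma$ with $\varepsilon\neq1$. If $T$ commutes with $\Delta$, then $\Gamma$ consists of right multiplications by elements of $\Sp^1$.
\end{lemma}

\begin{proof}
We first show that a CW translation $g(x)=axb$ has $a=\pm1$. Let $\ell$ be its displacement. For each $x$, the map $g$ translates a geodesic \eqref{eq:berger} of speed $\ell$ with $\gamma(1)=gx$.

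If $b\in\Sp^1\qj$, then $g$ changes the sign of $\nu$, so $\nu=0$. Hence $axb=e^mx$ with $|m|=\ell$, and $\operatorname{Re}(x^{-1}axb)=\cos\ell$ for all $x$. Since $b$ is imaginary, the scalar product of $b$ with $x^{-1}(\operatorname{Im}a)x$ is independent of $x$. This forces $\operatorname{Im}a=0$.

Now let $b\in\Sp^1$, and suppose that $a\neq\pm1$. Then $\ell>0$. Put $q:=\operatorname{Im}a/|\operatorname{Im}a|$. The map $g$ replaces $m$ by $ama^{-1}$, so $m=\lambda q$ for some real $\lambda=\lambda(x)$. If $s=s(x)$ is the $\qi$-component of $x^{-1}qx$, then
\begin{equation}\label{eq:length}
\ell^2=\lambda^2(1+\kappa s^2).
\end{equation}
The equality $\gamma(1)=axb$ shows that $x^{-1}(e^{-\lambda q}a)x\in\Sp^1$. This element lies in the span of $1$ and $x^{-1}qx$. For $|s|<1$ we must therefore have $e^{-\lambda q}a=\pm1$, which leaves countably many values of $\lambda$. But $s$ takes all values in $(-1,1)$ and $\kappa\neq0$, contradicting \eqref{eq:length}.

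By Theorem~\ref{thm:pi1}, the group $\Gamma$ thus consists of right multiplications. Those with $b\in\Sp^1$ form a normal subgroup $B$. Suppose that $B\neq\Gamma$, and let $g(x)=xb$, with $b\in\Sp^1\qj$, be given by Lemma~\ref{lem:shortest}. We have seen that minimizing geodesics from $x$ to $xb$ have $\nu=0$. So they are of the form $xe^{tA}$ with $A$ imaginary and $e^A=b$, and the only shortest one has $A=\frac\pi2b$. Hence $\ell=\pi/2$, and $N_g$ is the compact set of all vectors $xb\in T_x\Sp^3$.

By Lemma~\ref{lem:shortest}(b), on the boundary of any sufficiently small compact neighborhood of $N_g$ the minimum of $c$ is larger than $\pi/4$, while $c=\pi/4$ on $N_g$. The function $c$ is continuous, and it is invariant under the geodesic flow by Theorem~\ref{thm:criterion}. Therefore the orbits starting close enough to $N_g$ never leave that neighborhood.

However, if $\nu\neq0$, then by \eqref{eq:velocity} the component of $\gamma^{-1}\dot\gamma$ in the plane of $\qj$ and $\qk$ rotates at a constant nonzero rate. So there are geodesics for which $\gamma^{-1}\dot\gamma$ starts arbitrarily close to $b$ and later comes close to $-b$. This contradiction shows that $B=\Gamma$.
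\end{proof}

\subsubsection{The classification}
Combining the preceding results, we obtain the following.

\begin{theorem}\label{thm:low}
Let $M$ be a closed connected Riemannian manifold of dimension two or three. Then $T$ commutes with $\Delta$ if and only if $M$ is a geodesic orbit space. Up to scaling, these manifolds are exactly
\begin{enumerate}[(a)]
\item the flat tori;
\item the round $\Sp^2$ and $\mathbb{RP}^2$;
\item $\Sp^2\times\Sp^1$, $\mathbb{RP}^2\times\Sp^1$, and the quotient of $\Sp^2\times\Sp^1$ by the antipodal map of both factors, with $\Sp^2$ round and a circle of any length;
\item the quotients of the round $\Sp^3$ by right multiplication by a finite group of unit quaternions;
\item the quotients of a Berger sphere by right multiplication by a finite subgroup of $\Sp^1$.
\end{enumerate}
\end{theorem}

\begin{proof}
All listed manifolds are geodesic orbit spaces. Those in (a)--(c) are symmetric. For (d) and (e) we use \eqref{eq:berger}, with $\kappa=0$ in case (d): the isometries $x\mapsto e^{tm}xe^{t\kappa\nu\qi}$ commute with $\Gamma$. By Corollary~\ref{cor:go}, it remains to show that commutation puts $M$ in the list.

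By Theorem~\ref{thm:criterion}, $M$ is a D'Atri space. Suppose that $\tM$ is the Heisenberg group or $\widetilde{SL}_2(\R)$. Then $M$ is aspherical, so $\Gamma\cong\mathbb{Z}^3$ by Corollary~\ref{cor:aspherical}, and $\tM$ has cubic volume growth. This is impossible, since these groups have quartic and exponential growth, respectively. If $\tM$ is a Berger sphere, Lemma~\ref{lem:berger} gives (e).

In the remaining cases $\tM$ is symmetric. By Theorem~\ref{thm:locsym} and its proof, $\Gamma$ consists of CW translations and $\tM$ is one of $\R^2$, $\R^3$, $\Sp^2$, $\Sp^2\times\R$, $\Sp^3$. The CW translations of $\R^n$ are its translations, and those of $\Sp^2$ are $\pm1$. This gives (a) and (b). Those of $\Sp^2\times\R$ form the group $\{\pm1\}\times\R$, whose discrete cocompact subgroups give (c). Finally, a finite group of CW translations of $\Sp^3$ is conjugate in $O(4)$ to a group of right multiplications (see~\cite[Section~2]{WolfSurvey}), which gives (d).
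\end{proof}

In particular, the quotient of $\Sp^3_\varepsilon$ by right multiplication by $\{\pm1,\pm\qi,\pm\qj,\pm\qk\}$ is a homogeneous D'Atri space on which $T$ and $\Delta$ commute only when the metric is round. So the assumption of local symmetry in Theorem~\ref{thm:locsym} cannot be replaced by the D'Atri condition.

\end{document}
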